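\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\def\fl{\mathop{\rm fl}}
\def\op{\mathop{\rm op}}
\def\trace{\mathop{\rm trace}}
\def\adj{\mathop{\rm adj}}
\def\diag{\mathop{\rm diag}}
\def\F{\mathcal{F}}

\begin{document}
\title{A Priori Forward and Backward Error Bounds for La Budde's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
La Budde's method determines the coefficients $c_j$ of the characteristic polynomial of a real $n\times n$ matrix $A$ by a reduction to Hessenberg form, followed by a recursion without divisions. The existing error bounds are of first order and contain a running error term. We derive a priori bounds, valid to all orders, in the standard floating point model with unit roundoff $u$ and $n^2u$ sufficiently small.

The forward error in $c_j$ is at most the change in the $j$th elementary symmetric function of the singular values when each of them is increased by $\mathcal{O}(n^2u\|A\|_F)$. We also determine the worst case backward error of an individual coefficient, relative to $\|A\|_2$. For symmetric matrices it is at most $\binom{n-1}{j-1}^{1/2}u$ times a polynomial in $n$, and for even $n$ and small $u$ the binomial factor is necessary. For general matrices, fixed $n$ and $j\geq 2$, it has the exact order $u^{k/(2k-1)}$, where $k=\min\{j-1,n-j+1\}$. The lower bounds refer to the worst rounding errors that the model allows. For $n=4$ the order $u^{2/3}$ also occurs with rounding to nearest.
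\end{abstract}

\section{Introduction}
We analyze the roundoff error in La Budde's method \cite{Giv57,RI} for the characteristic polynomial
$$\det(\lambda I-A)=\lambda^n+c_1\lambda^{n-1}+\cdots+c_n$$
of a real $n\times n$ matrix $A$. The first stage of the method is an orthogonal reduction of $A$ to an upper Hessenberg matrix $H$. The second stage is a recursion over the leading principal submatrices of $H$.

Rehman and Ipsen \cite[Theorems 6.1 and 6.2]{RI} bound the error in the computed coefficient $\hat c_j$ by a first order term for the reduction, plus a running error bound for the recursion. The running bound is available only after the computation, and it can be exponentially large for a well conditioned coefficient. They leave two problems open: to find bounds that predict the accuracy seen in their experiments, and to decide whether large errors are tied to illconditioned coefficients.

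We prove three results. They hold under the assumptions in \S\ref{s_ass}, which are the standard floating point model, a backward stable first stage, and $n^2u$ small. Let $\sigma_1\geq\cdots\geq\sigma_n$ be the singular values of $A$, and $e_j$ the $j$th elementary symmetric function.

First, for every real matrix
$$|\hat c_j-c_j|\leq e_j(\sigma_1+\eta,\ldots,\sigma_n+\eta)-e_j(\sigma_1,\ldots,\sigma_n),\qquad \eta=\mathcal{O}(n^2u\|A\|_F)$$
(Theorem \ref{t_main}). There is no running error term and no remainder. For $j\geq2$ and every set of singular values, the first order term is attained up to a polynomial in $n$. For positive definite matrices the bound gives the relative accuracy of all coefficients.

Second, if $A$ is symmetric then $\hat c_j$ is the exact $j$th coefficient of a symmetric matrix within distance $3n^{5/2}\binom{n-1}{j-1}^{1/2}\eta$ of $A$ (Theorem \ref{t_sym}). Hence, for fixed $n$, a large error can occur only in a sensitive coefficient. The binomial factor disappears for semidefinite matrices, but in general it is necessary.

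Third, this connection fails for nonsymmetric matrices, and we determine by how much. For fixed $n$ and $2\leq j\leq n$, the worst case backward error of $\hat c_j$ has the order
$$u^{k/(2k-1)}\|A\|_2,\qquad k=\min\{j-1,\,n-j+1\}$$
(Theorems \ref{t_non} and \ref{t_nonlow}). It is always $\mathcal{O}(\sqrt u\,\|A\|_2)$, but it is $\mathcal{O}(u\|A\|_2)$ for all matrices only when $j\in\{1,2,n\}$.

The backward errors apply to one coefficient at a time, so the perturbation may depend on $j$. The constants in the third result depend on $n$ and are not explicit. Except for the example in \S\ref{s_ex4}, lower bounds are statements about the floating point model rather than a particular rounding mode.

\subsubsection*{Overview}
We review existing bounds in \S\ref{s_old}, and describe the method and our assumptions in \S\ref{s_method}. The error of the second stage is analyzed in \S\ref{s_second}, and the forward error of both stages in \S\ref{s_overall}. Backward errors follow, for symmetric matrices in \S\ref{s_sym} and for nonsymmetric matrices in \S\ref{s_non}. Two examples conclude the paper in \S\ref{s_ex}.

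\section{Existing Bounds}\label{s_old}
For a square matrix $X$ we use the reversed characteristic polynomial and the adjugate,
$$P_X(z)\equiv\det(I-zX)=\sum_{a}c_a(X)z^a,\qquad \adj(I-zX)=\sum_{a}B_a(X)z^a.$$
Here $B_0=I$ and $B_a=XB_{a-1}+c_aI$. For the matrix $A$ we abbreviate $s_j\equiv e_j(\sigma_1,\ldots,\sigma_n)$ and
\begin{equation}\label{e_psi}
\psi_j(x)\equiv e_j(\sigma_1+x,\ldots,\sigma_n+x)=\sum_{m=0}^j\binom{n-j+m}{m}s_{j-m}\,x^m .
\end{equation}

\subsection{Perturbation Bounds}
Jacobi's formula for the derivative of a determinant gives
\begin{equation}\label{e_grad}
c_j(X+F)=c_j(X)-\trace\left(B_{j-1}(X)F\right)+\mathcal{O}(\|F\|_2^2).
\end{equation}
Thus $\|B_{j-1}(X)\|_2$ is the absolute condition number of $c_j$, up to a factor of at most $n$.

Ipsen and Rehman \cite{IR08} bound the sensitivity of $c_j$ in terms of singular values. Their first order factor is $(n-j+1)s_{j-1}$ for normal matrices, and the larger quantity $\binom nj e_{j-1}(\sigma_1,\ldots,\sigma_j)$ for general ones. Jain \cite{Jain}, see also \cite[Theorem 7.3]{Grover}, showed for all matrices that the $m$th derivative of $c_j$ at $A$ has norm at most $\frac{(n-j+m)!}{(n-j)!}s_{j-m}$, with respect to the two norm. By Taylor's theorem and (\ref{e_psi}),
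\begin{equation}\label{e_jain}
|c_j(A+E)-c_j(A)|\leq\psi_j(\|E\|_2)-s_j .
\end{equation}

\subsection{Roundoff Error Bounds}
If the first stage has a backward error of at most $\nu n^2u\|A\|_F$, then the bound for general matrices in \cite[Theorem 6.2]{RI} is
\begin{equation}\label{e_old}
|\hat c_j-c_j|\leq\binom nj e_{j-1}(\sigma_1,\ldots,\sigma_j)\,\nu n^2u\|A\|_F+\rho_j+\mathcal{O}(u^2),
\end{equation}
where $\rho_j$ is a running error bound. For symmetric matrices the leading factor is $(n-j+1)s_{j-1}$ \cite[Theorem 6.1]{RI}. Jain's bound supplies this smaller factor for all matrices, but it says nothing about $\rho_j$. The second stage is therefore the real obstacle.

For diagonal matrices the second stage is the Summation Algorithm, whose error is bounded in \cite{RI11} by elementary symmetric functions in the absolute values of the eigenvalues. For Hyman's method there is a backward error bound under additional conditions \cite{MQV}. B\"urgisser, Cucker and Rocha Cardozo \cite[\S4.1]{BCR} remark on the lack of forward error bounds for computed characteristic polynomials. We know of no earlier a priori or backward error bound for La Budde's method on general matrices.

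\section{La Budde's Method}\label{s_method}
\subsection{The Algorithm}
Let $H=(h_{li})$ be the Hessenberg matrix computed by the first stage, with $\alpha_i\equiv h_{ii}$ and $\beta_i\equiv h_{i,i-1}$. Denote by $H[a,b]$ its principal submatrix in rows and columns $a,\ldots,b$. An empty matrix has determinant $1$. The polynomials $P_i\equiv P_{H[1,i]}$ satisfy \cite[\S6.57]{Wil65}
\begin{equation}\label{e_rec}
P_0=1,\qquad P_i=P_{i-1}-\sum_{l=1}^i h_{li}\,\beta_{l+1}\cdots\beta_i\,z^{i-l+1}P_{l-1}.
\end{equation}
The second stage computes the coefficients $c_j^{(i)}$ of $P_i$, $1\leq j\leq i\leq n$, from
\begin{equation}\label{e_coef}
c_j^{(i)}=\left(c_j^{(i-1)}-\alpha_ic_{j-1}^{(i-1)}\right)-\sum_{m=1}^{j-1}h_{i-m,i}\,\beta_i\cdots\beta_{i-m+1}\,c_{j-m-1}^{(i-m-1)},
\end{equation}
where $c_0^{(i)}=1$ and $c_i^{(i-1)}=0$. These are Algorithms 1 and 2 in \cite{RI}. Computed quantities carry a hat, and the output is $\hat c_j\equiv\hat c_j^{(n)}$.

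\subsection{Assumptions}\label{s_ass}
\begin{enumerate}
\item $A$ is a nonzero real matrix of order $n\geq2$.
\item Every operation obeys $\fl[x\op y]=(x\op y)(1+\delta)$ with $|\delta|\leq u$ \cite[\S2.2]{Hig02}. There is no underflow or overflow.
\item The first stage returns $H=Q^T(A+E)Q$, where $Q$ is orthogonal and $\|E\|_F\leq\nu n^2u\|A\|_F$. Householder reduction achieves this with a small constant $\nu\geq0$ \cite[\S\S7.4.3, 8.3.1]{GVL}. A Hessenberg matrix $A$ is left unchanged.
\item The expression (\ref{e_coef}) is evaluated as written, with the sum accumulated from left to right.
\item $(\nu+4)n^2u\leq1/10$.
\end{enumerate}
We set
$$\eta\equiv(\nu+4)\,n^2u\,\|A\|_F .$$
An \emph{admissible} computation is one with real data and any choice of the $\delta$ in assumption 2. The upper bounds hold for all admissible computations, and each lower bound exhibits one.

\section{Error Bounds for the Second Stage}\label{s_second}
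A running bound takes absolute values in every step of (\ref{e_coef}). We instead propagate each rounding error exactly to the end of the recursion, as is customary for linear recurrences. The amplification factors turn out to be minors of $I-zH$.

For a power series $f$, let $|f|$ be the series with the absolute values of its coefficients. We write $f\preceq g$ for coefficientwise inequality.

\subsection{An Expansion of the Error}
Let $R_i$ be the local error in step $i$. That is, $\hat P_i$ equals the right side of (\ref{e_rec}) evaluated exactly at $\hat P_0,\ldots,\hat P_{i-1}$, plus $R_i$.

In (\ref{e_coef}) the term $\hat c_j^{(i-1)}$ is rounded at most twice, and the term with $\alpha_i$ at most three times. The $m$th term of the sum takes part in at most $m+1$ multiplications, $j-m$ additions and one subtraction. Put $\mu\equiv(1+u)^2-1$, $\gamma\equiv(1+u)^{n+2}-1$, and
$$d_{ii}\equiv\mu+\gamma|h_{ii}|z,\qquad d_{li}\equiv\gamma|h_{li}|z\quad(l<i).$$
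Then
\begin{equation}\label{e_local}
|R_i|\preceq\sum_{l=1}^i d_{li}\,|\beta_{l+1}\cdots\beta_i|\,z^{i-l}\,|\hat P_{l-1}|.
\end{equation}
For tridiagonal $H$ the sum in (\ref{e_coef}) has a single term, and we may take $\gamma=(1+u)^3-1$.

Let $\F$ be a family of disjoint integer intervals $[l,i]\subset[1,n]$. Its \emph{gaps} $G$ are the maximal intervals that it does not cover. Define
$$M_\F\equiv\prod_GP_{H[G]}\prod_{[l,i]\in\F}\beta_{l+1}\cdots\beta_i\,z^{i-l},\qquad
\Pi_\F\equiv\prod_G|P_{H[G]}|\prod_{[l,i]\in\F}|\beta_{l+1}\cdots\beta_i|\,z^{i-l}.$$

\begin{lemma}[Error expansion]\label{l_exp}
If the assumptions in \S\ref{s_ass} hold, then
\begin{equation}\label{e_duh}
\hat P_n-P_H=\sum_{i=1}^nR_i\,P_{H[i+1,n]}
\end{equation}
and
\begin{equation}\label{e_exp}
|\hat P_n-P_H|\preceq\sum_{\F\neq\emptyset}\Pi_\F\prod_{[l,i]\in\F}d_{li}.
\end{equation}
\end{lemma}

\begin{proof}
The differences $\hat P_i-P_i$ satisfy the linear recursion (\ref{e_rec}) with initial value $0$ and forcing terms $R_i$. Consider the solution that vanishes before step $i$, equals $1$ at step $i$, and is unforced afterwards. It obeys the recursion for the matrix $H[i+1,n]$. Superposition gives (\ref{e_duh}).

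We prove (\ref{e_exp}) by induction on the order, with $\mu$ and $\gamma$ fixed. The empty family contributes $|P_{l-1}|$ to the sum for $H[1,l-1]$. Hence the induction hypothesis bounds $|\hat P_{l-1}|$ by the sum over all families in $[1,l-1]$, including the empty one. Insert this into (\ref{e_local}) and then into (\ref{e_duh}). The result is the right side of (\ref{e_exp}), with the families sorted by their last interval $[l,i]$.
\end{proof}

The next lemma is where the Hessenberg structure enters.

\begin{lemma}[Amplification factors are minors]\label{l_minor}
Delete from $H$ row $l$ and column $i$ for every $[l,i]\in\F$. The remaining matrix $H_\F$ is block upper triangular. Its diagonal blocks are the matrices $H[G]$ and the scalars $\beta_m$, $l<m\leq i$. If $\F$ has $q$ intervals, and $\partial_\F$ denotes differentiation with respect to the $q$ entries $y_{li}$ of a matrix $Y$, then
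$$\partial_\F P_Y\big|_{Y=H}=\pm z^qM_\F .$$
\end{lemma}

\begin{proof}
Pair the rows of a gap with the same columns, and pair a row $m$, $l<m\leq i$, with column $m-1$. Such a row $m$ is zero to the left of column $m-1$. The rows of a gap $[a,b]$ are zero to the left of column $a-1$, and column $a-1$ has been deleted if $a>1$. This gives the triangular form. The same argument applies to $I-zH$, so the corresponding minor of $I-zH$ is $\pm M_\F$. The derivative is $\pm z^q$ times this minor.
\end{proof}

\subsection{A Bound in Terms of Singular Values}
For a square matrix $X$ let $S_X(z)\equiv\prod_i(1+\sigma_i(X)z)$.

\begin{lemma}\label{l_sv}
We have $|P_X|\preceq S_X$. If $X$ is block triangular with square diagonal blocks $X_a$, then $\prod_aS_{X_a}\preceq S_X$.
\end{lemma}

\begin{proof}
Let $W$ be orthogonal and let $X=U\Sigma V^T$ be a singular value decomposition. Then $\det(W+zX)=\pm\det(U^TWV+z\Sigma)$. Its $m$th coefficient is a sum of products of $m$ singular values, each multiplied by the complementary principal minor of the orthogonal matrix $U^TWV$. These minors are at most $1$ in magnitude, so $|\det(W+zX)|\preceq S_X$.

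The choice $W=-I$ gives the first claim. For the second, let $W$ be block diagonal with the orthogonal polar factors of the $X_a$ as blocks. Then $\det(W+zX)=\pm\prod_aS_{X_a}$.
\end{proof}

\begin{theorem}[Second stage]\label{t_second}
If the assumptions in \S\ref{s_ass} hold, and $\tau\equiv\gamma\sum_{l\leq i}|h_{li}|$, then
$$|\hat P_n-P_H|\preceq\left((1+u)^{2n}e^{\tau z}-1\right)S_H .$$
\end{theorem}

\begin{proof}
Lemmas \ref{l_minor} and \ref{l_sv}, together with $|\beta_m|z\preceq1+|\beta_m|z$, give $\Pi_\F\preceq S_{H_\F}$. The singular values of a submatrix are bounded by those of the matrix, so $\Pi_\F\preceq S_H$. Now use (\ref{e_exp}) and
$$\sum_{\F\neq\emptyset}\prod_{[l,i]\in\F}d_{li}\preceq\prod_{l\leq i}(1+d_{li})-1\preceq(1+\mu)^ne^{\tau z}-1 .$$
\end{proof}

\section{Overall Error Bounds}\label{s_overall}
We combine Theorem \ref{t_second} with the error from the first stage. One bound covers symmetric and nonsymmetric matrices.

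\begin{theorem}[Forward error]\label{t_main}
If the assumptions in \S\ref{s_ass} hold, then for $1\leq j\leq n$
$$|\hat c_j-c_j|\leq\psi_j(\eta)-s_j=\sum_{m=1}^j\binom{n-j+m}{m}s_{j-m}\,\eta^m .$$
\end{theorem}

\begin{proof}
Put $\epsilon\equiv\nu n^2u\|A\|_F$ and $\xi\equiv(1+u)^{2n}-1$. Weyl's inequality gives $\sigma_i(H)\leq\sigma_i+\epsilon$, so the $m$th coefficient of $S_H$ is at most $\psi_m(\epsilon)$. The expansion (\ref{e_psi}), applied to the numbers $\sigma_i+\epsilon$, shows that $\sum_m\psi_{j-m}(\epsilon)\tau^m/m!\leq\psi_j(\epsilon+\tau)$. Hence Theorem \ref{t_second} implies
$$|\hat c_j-c_j(H)|\leq(1+\xi)\,\psi_j(\epsilon+\tau)-\psi_j(\epsilon).$$
From (\ref{e_jain}) we have $|c_j(H)-c_j|\leq\psi_j(\epsilon)-s_j$. Add the two bounds, and use $(1+\xi)\psi_j(x)\leq\psi_j(x+\xi(\sigma_1+x))$, which holds for $j\geq1$ and $x\geq0$. It remains to check that
$$\epsilon+\tau+\xi(\sigma_1+\epsilon+\tau)\leq\eta .$$

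Since $n^2u\leq1/40$, we have $\gamma\leq1.03(n+2)u$ and $\xi\leq1.03n^2u$. Moreover $\|H\|_F\leq1.1\|A\|_F$ and $(n+2)\sqrt{n(n+1)/2}\leq\sqrt3\,n^2$. The Cauchy--Schwarz inequality therefore gives $\tau\leq2n^2u\|A\|_F$. Then $\sigma_1+\epsilon+\tau\leq1.1\|A\|_F$, so the last term is also at most $2n^2u\|A\|_F$.
\end{proof}

To first order the bound is $(n-j+1)s_{j-1}\eta$. Compared with \cite[Theorem 6.1]{RI}, the entire running error term is replaced by an increase of $\nu$ to $\nu+4$, and symmetry is no longer required. If $A$ has rank $d<j$, then the error is $\mathcal{O}(u^{j-d})$, which a first order bound cannot detect for $j>d+1$. Running bounds can still be smaller for particular matrices.

The dependence on the singular values cannot be improved.

\begin{theorem}[Sharpness]\label{t_sharp}
For $2\leq j\leq n$ and any $\sigma_1\geq\cdots\geq\sigma_n\geq0$ with $\sigma_1>0$, there is a symmetric matrix with these singular values, and an admissible computation, such that
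$$|\hat c_j-c_j|\geq(n-j+1)s_{j-1}\,\frac{u\,\sigma_1}{4n^2}.$$
\end{theorem}

\begin{proof}
Take the tridiagonal matrix with diagonal entries $a,a,\sigma_2,\ldots,\sigma_{n-1}$, where $a=(\sigma_1+\sigma_n)/2$, and with $\beta_2=(\sigma_1-\sigma_n)/2$ and all other $\beta_i=0$. Commit a single relative error $u$ in the product $\alpha_1\alpha_2$. By (\ref{e_duh}),
$$|\hat c_j-c_j|=ua^2e_{j-2}(\sigma_2,\ldots,\sigma_{n-1}),\qquad a\geq\sigma_1/2.$$
For an ordered pair $i\neq l$, sum those terms of $s_{j-1}$ that contain $\sigma_i$ and not $\sigma_l$. These $n(n-1)$ sums add up to $(j-1)(n-j+1)s_{j-1}$. The largest belongs to $(i,l)=(1,n)$ and equals $\sigma_1e_{j-2}(\sigma_2,\ldots,\sigma_{n-1})$.
\end{proof}

For positive definite matrices Theorem \ref{t_main} is a relative bound.

\begin{corollary}[Relative accuracy]\label{c_rel}
If the assumptions in \S\ref{s_ass} hold, $A$ is symmetric positive definite, and $\bar\sigma_j$ is the mean of $\sigma_j,\ldots,\sigma_n$, then
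$$\frac{|\hat c_j-c_j|}{|c_j|}\leq\left(1+\frac{\eta}{\bar\sigma_j}\right)^j-1,\qquad1\leq j\leq n.$$
\end{corollary}

\begin{proof}
Here $|c_j|=s_j$. To obtain $j\psi_j(x)$, multiply each term of $\psi_{j-1}(x)$ by the sum of the $n-j+1$ factors $\sigma_i+x$ that it omits. Thus
$$j\psi_j(x)\geq(n-j+1)(\bar\sigma_j+x)\psi_{j-1}(x)=(\bar\sigma_j+x)\psi_j'(x).$$
Integrate $\psi_j'/\psi_j$ from $0$ to $\eta$.
\end{proof}

\section{Symmetric Matrices}\label{s_sym}
For an indefinite matrix, $s_{j-1}$ can be much larger than the condition number $\|B_{j-1}\|_2$. We bound their ratio in \S\ref{s_ineq}, and deduce the backward error in \S\ref{s_symback}. We write $x\setminus i$ for the vector $x$ without its $i$th entry, and $|x|$ for the vector of absolute values. If $X$ has eigenvalues $\lambda=(\lambda_1,\ldots,\lambda_n)$, then $B_m(X)$ has eigenvalues $(-1)^me_m(\lambda\setminus i)$.

\subsection{Two Inequalities}\label{s_ineq}
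The first lemma is a Newton inequality with a remainder. Sums of squares for inequalities of this type are classical, see \cite{AB}. Square roots of binomial coefficients also govern Tao's Maclaurin inequality for numbers of mixed sign \cite{Tao}, whose extremal example reappears in Theorem \ref{t_sym}.

\begin{lemma}\label{l_newton}
If $x\in\mathbb{R}^N$ and $0\leq m\leq N$, then
$$e_m(x)^2-e_{m-1}(x)e_{m+1}(x)\geq\frac{e_m(|x|)^2}{(m+1)\binom Nm}.$$
\end{lemma}

\begin{proof}
Let $I,J$ range over subsets of size $m$, and put $x_I\equiv\prod_{i\in I}x_i$. A monomial $x_Ix_J$ with $d=|I\setminus J|$ occurs $\binom{2d}{d}$ times in $e_m^2$, and $\frac{d}{d+1}\binom{2d}{d}$ times in $e_{m-1}e_{m+1}$. So the left side equals
$$\sum_{I,J}\frac{x_Ix_J}{1+|I\setminus J|}=\int_0^1\sum_{I,J}x_Ix_J\,y^{|I\setminus J|}\,dy .$$
Since $y^{|I\setminus J|}=\sum_{K\subset I\cap J}(1-y)^{|K|}y^{m-|K|}$, the integrand is
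$$\sum_{|K|\leq m}(1-y)^{|K|}y^{m-|K|}\Big(\sum_{I\supset K}x_I\Big)^2\geq(1-y)^m\sum_Ix_I^2 .$$
Integrate, and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{l_real}
If $x\in\mathbb{R}^n$, $0\leq m\leq n-1$, and $b\equiv\max_i|e_m(x\setminus i)|$, then
$$(n-m)\,e_m(|x|)\leq n^{5/2}\binom{n-1}{m}^{1/2}b .$$
If no two entries of $x$ have opposite signs, then $(n-m)e_m(|x|)\leq nb$.
\end{lemma}

\begin{proof}
Put $b_i\equiv e_m(x\setminus i)$. From $\sum_ib_i=(n-m)e_m(x)$ follows $|e_m(x)|\leq nb/(n-m)$. This proves the second claim and the case $m=0$.

Let $m\geq1$, $U\equiv\{i:x_i\geq0\}$ and $V\equiv\{l:x_l<0\}$. Then $e_m(|x|)^2-e_m(x)^2$ is twice the sum of $|x_Ix_J|$ over the ordered pairs of $m$-subsets for which $|I\cap V|-|J\cap V|$ is odd. If this difference is positive, then $I\setminus J$ meets $V$ and $J\setminus I$ meets $U$. The negative case is symmetric. Hence
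\begin{equation}\label{e_pairs}
e_m(|x|)^2\leq e_m(x)^2+4\sum_{i\in U,\,l\in V}|x_ix_l|\;e_{m-1}(|x|\setminus\{i,l\})^2 .
\end{equation}

Fix $i\in U$ and $l\in V$, and let $y_a\equiv e_{m-a}(x\setminus\{i,l\})$. We have
$$b_i=y_0+x_ly_1,\qquad b_l=y_0+x_iy_1,\qquad e_m(x)=y_0+(x_i+x_l)y_1+x_ix_ly_2 .$$
Since $x_l<0\leq x_i$, the number $y_0$ lies between $b_i$ and $b_l$, and
$$|x_ix_l|\,(y_1^2-y_0y_2)=y_0\,e_m(x)-b_ib_l\leq\frac{2nb^2}{n-m}.$$
By Lemma \ref{l_newton}, each term of the sum in (\ref{e_pairs}) is at most $m\binom{n-2}{m-1}$ times this quantity. There are at most $n^2/4$ terms. With $m(n-m)\leq n^2/4$ and $\binom{n-2}{m-1}\leq\binom{n-1}{m}$ we obtain
$$(n-m)^2e_m(|x|)^2\leq n^2b^2\left(1+\frac{n^3}{2}\binom{n-1}{m}\right)\leq n^5\binom{n-1}{m}b^2 .$$
\end{proof}

\subsection{Backward Error}\label{s_symback}
Define the growth factor $g_j\equiv\binom{n-1}{j-1}^{1/2}$.

\begin{theorem}[Symmetric matrices]\label{t_sym}
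Let the assumptions in \S\ref{s_ass} hold, and $1\leq j\leq n$.
\begin{enumerate}
\item If $A$ is symmetric, then $\hat c_j=c_j(A+F)$ for a real symmetric $F$ with
$$\|F\|_2\leq3n^{5/2}g_j\,\eta .$$
If $A$ is semidefinite, one can achieve $\|F\|_2\leq(2n+1)\eta$.
\item If $n\geq4$ is even, $A=\diag(I_{n/2},-I_{n/2})$, and $u$ is sufficiently small in terms of $n$, then there is an admissible computation for which every $F$ with $\hat c_j=c_j(A+F)$ satisfies $\|F\|_2\geq g_ju/(3j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Keep the eigenvectors of $A$ and move each eigenvalue away from zero by $\eta$. If $A$ is semidefinite, move all of them in the same direction. The resulting matrix $A'$ has eigenvalues $\lambda'$ with $|\lambda'_i|=\sigma_i+\eta$. Theorem \ref{t_main}, the bound (\ref{e_jain}) and the convexity of $\psi_j$ give
$$|\hat c_j-c_j(A')|\leq2(\psi_j(\eta)-s_j)\leq2\eta\,\psi_j'(\eta)=2\eta\,(n-j+1)\,e_{j-1}(|\lambda'|).$$
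By Lemma \ref{l_real} this is at most $2\eta n^{5/2}g_jb$, where $b=|e_{j-1}(\lambda'\setminus i)|>0$ for some $i$. In the semidefinite case it is at most $2\eta nb$. The coefficient $c_j$ is an affine function of $\lambda_i'$ with slope $\pm b$. Changing this one eigenvalue by at most $2\eta n^{5/2}g_j$, or $2\eta n$ respectively, therefore produces $\hat c_j$.

2. Let $m=n/2$, so that $P_m=(1-z)^m$. Commit relative errors $\pm u$ in $c_1^{(m)},\ldots,c_m^{(m)}$ such that $R_m=u((1+z)^m-1)$, and no other errors. By (\ref{e_duh}),
$$\hat c_j-c_j=u\left(\binom nj-\binom mj\right)\geq\frac u2\binom nj=\frac{nu}{2j}\,g_j^2 .$$
The adjugate of $I-zA$ is diagonal with entries $(1-z^2)^{m-1}(1\pm z)$. With $a=\lfloor(j-1)/2\rfloor$ this gives
$$\|B_{j-1}\|_2^2=\binom{m-1}{a}^2\leq\binom{n-2}{2a}\leq g_j^2 .$$
By (\ref{e_grad}), $|c_j(A+F)-c_j|\leq ng_j\|F\|_2+\mathcal{O}(\|F\|_2^2)$, and the claim follows.
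\end{proof}

Theorem \ref{t_main} and Lemma \ref{l_real} also bound the forward error for symmetric $A$ by the exact condition number,
$$|\hat c_j-c_j|\leq n^{5/2}g_j\,\|B_{j-1}(A)\|_2\,\eta+\mathcal{O}(u^2).$$
The factor $g_j$ is polynomial in $n$ when $j$ or $n-j$ is bounded. For the middle coefficients it is $2^{n/2}$, up to a polynomial factor.

\section{Nonsymmetric Matrices}\label{s_non}
We derive an upper bound for the backward error in \S\ref{s_up}, and a matching lower bound in \S\ref{s_low}. In this section $a\lesssim b$ means that $a\leq Cb$ for a constant $C$ that depends only on $n$. The coefficient $c_1$ is a sum of diagonal entries and has backward error $\mathcal{O}(u\|A\|_2)$ by Theorem \ref{t_main}. We therefore assume
$$2\leq j\leq n,\qquad k\equiv\min\{j-1,\,n-j+1\}.$$

\subsection{Two Auxiliary Results}
The first is a qualitative form of Gelfond's inequality \cite[\S1.6]{BG}. Fix a norm on polynomials, and let the degrees, the number of variables and the number of factors be bounded in terms of $n$. Then
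\begin{equation}\label{e_gel}
\prod_a\|f_a\|\lesssim\Big\|\prod_af_a\Big\| .
\end{equation}
Indeed, a product of nonzero polynomials is nonzero, and the unit spheres are compact. Applied entrywise, (\ref{e_gel}) also holds when one factor has matrix coefficients.

For $f=\sum_af_az^a$ and $r>0$, let $\|f\|_r\equiv\sum_a\|f_a\|_2\,r^a$. This norm is submultiplicative. The substitution $z\to rz$ shows that it satisfies (\ref{e_gel}) with a constant independent of $r$.

The second result is a quantitative form of a known description of the critical points of elementary symmetric functions, see \cite[\S5.1]{CKSV}.

\begin{lemma}\label{l_complex}
If $\lambda\in\mathbb{C}^n$, $|\lambda_1|\geq\cdots\geq|\lambda_n|$, and $1\leq m\leq n-1$, then
$$|\lambda_1\cdots\lambda_m|\lesssim\max_i|e_m(\lambda\setminus i)|.$$
\end{lemma}

\begin{proof}
Otherwise there is a sequence of vectors with $|\lambda_m|=1$ along which the ratio of the right side to the left side tends to zero. Pass to a subsequence such that $\lambda_1,\ldots,\lambda_p$ tend to infinity, $0\leq p<m$, and the other entries converge to $x=(x_{p+1},\ldots,x_n)$. Division by $\lambda_1\cdots\lambda_p$ gives, in the limit, $e_d(x\setminus i)=0$ for all $i>p$, where $d=m-p$.

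It follows that $(d+1)e_{d+1}(x)=\sum_ix_ie_d(x\setminus i)=0$, and then that $e_{d+1}(x\setminus i)=e_{d+1}(x)-x_ie_d(x\setminus i)=0$ for all $i$. By induction, $e_a(x\setminus n)=0$ for all $a\geq d$. So $\prod_{p<i<n}(1+x_iz)$ has degree less than $d$. But the $d$ numbers $x_{p+1},\ldots,x_m$ are nonzero.
\end{proof}

\subsection{An Upper Bound}\label{s_up}
The proof compares the expansion (\ref{e_exp}) with the variation of $c_j$ on a small cube around $H$.

\begin{theorem}[Nonsymmetric matrices]\label{t_non}
If the assumptions in \S\ref{s_ass} hold and $2\leq j\leq n$, then $\hat c_j=c_j(A+F)$ for a real matrix $F$ with
$$\|F\|_2\leq C\,u^{k/(2k-1)}\,\|A\|_2,$$
where $C$ depends only on $n$ and $\nu$.
\end{theorem}

\begin{proof}
Put $\theta\equiv u^{k/(2k-1)}$, so that $u\leq\theta\leq1$. The first stage has backward error $\mathcal{O}(u\|A\|_2)$, so it suffices to prove the claim for $H$. The recursion (\ref{e_coef}) is homogeneous, and we may assume $\|H\|_2=1$. Let $\Delta\equiv|\hat c_j-c_j(H)|$.

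\emph{Step 1: A representative matrix.}
Let $\mathcal{C}$ be the cube of real matrices $Y$ with $|y_{li}-h_{li}|\leq\theta$ for all $l,i$. For a polynomial $g$ in the entries of $Y$, let $|g|_{\mathcal{C}}$ be its maximal magnitude on $\mathcal{C}$. Rescale to the unit cube and use the equivalence of norms. If $g$ has degree at most $n$, every partial derivative $\partial g$ of order $q$ then satisfies
\begin{equation}\label{e_der}
|\partial g|_{\mathcal{C}}\lesssim\theta^{-q}|g|_{\mathcal{C}} .
\end{equation}
Consider all $c_a(Y)$ and all entries of the $B_a(Y)$, omitting those that vanish identically. Let $X\in\mathcal{C}$ maximize the magnitude of their product. By (\ref{e_gel}), each of these polynomials $g$ satisfies $|g|_{\mathcal{C}}\lesssim|g(X)|$.

For the rest of the proof, $P=\sum c_az^a$ and $B=\sum B_az^a$ belong to $X$. We have $\|X\|_2\lesssim1$, all $c_a$ are nonzero, and $\kappa\equiv\|B_{j-1}\|_2>0$.

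Let $r\gtrsim1$. Then $\|d_{li}\|_r\lesssim ur$, and (\ref{e_gel}) gives $\|\Pi_\F\|_r\lesssim\|M_\F\|_r$. Lemmas \ref{l_exp} and \ref{l_minor} imply
$$\Delta\,r^j\lesssim\sum_{\F\neq\emptyset}u^{|\F|}\,\big\|\partial_\F P_Y|_{Y=H}\big\|_r .$$
If $|\F|=q$, then (\ref{e_der}) gives $|\partial_\F c_a|_{\mathcal{C}}\lesssim\theta^{-q}|c_a|$. The first derivatives of $c_a(Y)$ are entries of $-B_{a-1}(Y)$, so also $|\partial_\F c_a|_{\mathcal{C}}\lesssim\theta^{1-q}\|B_{a-1}\|_2$. Since $u\leq\theta$,
\begin{equation}\label{e_two}
\Delta\lesssim u\,r^{-j}\min\left\{\|P\|_r/\theta,\;r\,\|B\|_r\right\},\qquad r\gtrsim1 .
\end{equation}

\emph{Step 2: The coefficients at $X$.}
Order the eigenvalues $\lambda_i$ of $X$ by decreasing magnitude, and put $t\equiv|\lambda_j|>0$ and $\omega\equiv\kappa^{1/(j-1)}$. The spectral radius of $B_{j-1}$ is at most $\kappa$, so Lemma \ref{l_complex} gives $|\lambda_1\cdots\lambda_{j-1}|\lesssim\kappa$. Together with $|c_a|\lesssim|\lambda_1\cdots\lambda_a|$ this yields
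\begin{equation}\label{e_ca}
t\lesssim\omega\lesssim1,\qquad|c_a|\lesssim\kappa\,t^{a-j+1}\quad(0\leq a\leq n).
\end{equation}
From $B_a=XB_{a-1}+c_aI$ it follows that $\|B_a\|_2\lesssim\kappa$ for all $a\geq j-1$.

Define the truncations $T\equiv\sum_{a\leq j-1}c_az^a$ and $L\equiv\sum_{a\leq j-2}B_az^a$. The same recursion gives $(I-zX)L=TI-z^{j-1}B_{j-1}$. Multiplication by $B$ leads to
\begin{equation}\label{e_id}
PL=TB-z^{j-1}BB_{j-1}.
\end{equation}
We use this identity at two radii.

\emph{Step 3: The first radius.}
Let $r_0\equiv\varepsilon/\omega$ with $0<\varepsilon\leq1$, and take all norms at $r_0$. By (\ref{e_ca}), $\|P-T\|\lesssim1\leq\|T\|$, hence $\|P\|\lesssim\|T\|$. From (\ref{e_gel}) and (\ref{e_id}),
$$\|T\|\,\|B\|\lesssim\|P\|\,\|L\|+\varepsilon^{j-1}\|B\|,$$
with a constant independent of $\varepsilon$. Fix $\varepsilon$, depending only on $n$, so small that the last term can be absorbed on the left. Then $r_0\gtrsim1$ and $\|B\|\lesssim\|L\|\lesssim r_0^{j-2}$. Now (\ref{e_two}) gives
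\begin{equation}\label{e_first}
\Delta\lesssim u/r_0\lesssim u\,\omega=u\,\kappa\,\omega^{-(j-2)}.
\end{equation}

\emph{Step 4: The second radius.}
The function $\|P-T\|_r/r^{j-1}$ increases from $0$ to $\infty$. For a constant $K$, define $r$ by
$$\|P-T\|_r=K\kappa r^{j-1}.$$
By (\ref{e_ca}), $K\lesssim\sum_{a=1}^{n-j+1}(rt)^a$, so $rt\geq1$ once $K$ is large enough. Then (\ref{e_ca}) gives $r\gtrsim1/\omega\gtrsim1$ and $\|T\|_r\lesssim\kappa r^{j-1}$, with constants independent of $K$. From (\ref{e_gel}) and (\ref{e_id}),
$$K\kappa r^{j-1}\|L\|_r\leq\|P\|_r\|L\|_r\lesssim\kappa r^{j-1}\|B\|_r .$$
Fix $K$, depending only on $n$, so large that $\|L\|_r\leq\frac12\|B\|_r$. Then
$$\|B\|_r\leq2\|B-L\|_r\lesssim\kappa r^{n-1},\qquad\|P\|_r\lesssim\kappa r^{j-1}.$$
Insert these into (\ref{e_two}), and use $1/\omega\lesssim r$ in (\ref{e_first}). We obtain
$$\Delta\lesssim u\kappa\min\left\{\frac1{\theta r},\;r^{n-j},\;r^{j-2}\right\}\leq u\kappa\min\left\{\frac1{\theta r},\;r^{k-1}\right\}\leq u\kappa\,\theta^{-(k-1)/k}=\kappa\theta .$$

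\emph{Step 5: The backward error.}
The polynomial $f(F)\equiv c_j(H+F)-c_j(H)$ is affine in each entry of $F$ and has no constant term. By (\ref{e_grad}) and (\ref{e_der}), $\kappa\theta$ is at most a constant times the maximum of $|f|$ on the cube $|f_{li}|\leq\theta$. So $f$ has a monomial, of degree $q\geq1$ and with coefficient $w$, such that $\Delta\leq K'|w|\theta^q$, where $1\leq K'\lesssim1$.

Let the entries of $F$ be $\pm2K'\theta$ with independent uniform signs. Then $f(F)$ has mean zero. Multiply $f(F)$ by the signs that occur in the chosen monomial and take the mean. This shows that the mean of $|f(F)|$ is at least $|w|(2K'\theta)^q\geq2\Delta$. Hence $f$ takes a value $\geq\Delta$ and a value $\leq-\Delta$. By the intermediate value theorem, $f(F)=\hat c_j-c_j(H)$ for some real $F$ with $\|F\|_2\leq2nK'\theta$.
\end{proof}

\subsection{A Lower Bound}\label{s_low}
The exponent in Theorem \ref{t_non} is optimal for every $n$ and $j$.

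\begin{theorem}[Sharpness of the exponent]\label{t_nonlow}
For $2\leq j\leq n$ and all sufficiently small $u$, there is a real Hessenberg matrix $A$ and an admissible computation such that every $F$ with $\hat c_j=c_j(A+F)$ satisfies
$$\|F\|_2\gtrsim u^{k/(2k-1)}\,\|A\|_2 .$$
\end{theorem}

\begin{proof}
For $k=1$ take $A=I$, and commit a single relative error $u$ in $c_j^{(n)}$.

For $k\geq2$ we use companion matrices with ones on the subdiagonal and coefficients in the last column. Let $N$ be the identity plus the companion matrix of $(\lambda+1)^k$. Then $N^k=0$, the last diagonal entry of $N$ is $1-k$, and its leading block of order $k-1$ is unit lower triangular. Let $Z$ be the companion matrix of $1+\lambda+\cdots+\lambda^{k-1}$. With $t\equiv u^{1/(2k-1)}$ and $p\equiv j-1-k$, put
$$A\equiv\diag\left(I_p,\;t,\;N,\;tZ,\;0_{n-j+1-k}\right).$$
Then $1\lesssim\|A\|_2\lesssim1$ and $P_A=(1-z)^p(1-t^kz^k)$.

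The block $N$ ends in row $j$, so $\alpha_j=1-k$ and $P_{j-1}=(1-z)^{j-2}(1-tz)$. Commit a single relative error $u$ in the product $\alpha_jc_{j-1}^{(j-1)}$. Then $R_j=\pm(k-1)tu\,z^j$, and (\ref{e_duh}) gives
$$|\hat c_j-c_j|=(k-1)tu\geq t^{2k}.$$

Next consider the coefficient of $z^{j-1}=z^{p+k}$ in $\adj(I-zA)=P_A\,(I-zA)^{-1}$. The blocks belonging to $I_p$, $t$ and $tZ$ have degree less than $p+k$. The block belonging to the zero matrix is $P_AI$, with leading coefficient $\pm t^kI$. The block belonging to $N$ is $P_A\sum_{a<k}z^aN^a$, and its terms without the factor $t^k$ have degree less than $p+k$. Hence $\|B_{j-1}(A)\|_2\lesssim t^k$.

If $\hat c_j=c_j(A+F)$ and $\|F\|_2\leq1$, then (\ref{e_grad}) gives $t^{2k}\lesssim t^k\|F\|_2+\|F\|_2^2$. Therefore $\|F\|_2\gtrsim t^k$.
\end{proof}

The instability arises when a nilpotent block separates small eigenvalues whose contributions cancel in $P_A$. The cancellation makes $c_j$ insensitive to perturbations of $A$. It does not act on a rounding error committed between the two groups of eigenvalues.

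\section{Examples}\label{s_ex}
Both examples are worked out by hand.

\subsection{Hansen's Matrix}
Here the a priori bound is exponentially smaller than the running bound. Hansen's matrix is symmetric positive definite and tridiagonal, with diagonal $1,2,\ldots,2$ and off-diagonal entries $-1$. Its coefficients are $|c_j|=s_j=\binom{2n-j}{j}$ \cite[\S7.2]{RI}.

The running bounds $\phi_i$ for $c_i^{(i)}$ in \cite[\S4.3]{RI} satisfy $\phi_i\geq2\phi_{i-1}+\phi_{i-2}$. So the bound for $c_n=\pm1$ is at least a constant times $(1+\sqrt2)^nu$.

In Theorem \ref{t_second} we may take $\tau\leq9nu+\mathcal{O}(u^2)$, and we obtain
$$\frac{|\hat c_j-c_j|}{|c_j|}\leq\left(2+\frac{9j(2n-j+1)}{(2n-2j+2)(2n-2j+1)}\right)nu+\mathcal{O}(u^2).$$
To first order this is at most $11nu$ for $j\leq n/2$, and $\mathcal{O}(n^3u)$ for all $j$.

\subsection{An Unstable Matrix of Order Four}\label{s_ex4}
Here the order in Theorem \ref{t_nonlow} is attained in binary arithmetic with rounding to nearest. Let $u=2^{-p}$ with $p\geq9$, and $t_0=2^{-\lceil p/3\rceil}$. Then $t=t_0+3u/4$ is a floating point number. The matrix
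$$A=\begin{pmatrix}t&0&0&0\\0&1&-1&0\\0&1&-1&0\\0&0&0&-t\end{pmatrix}$$
has $P_A=1-t^2z^2$, so $c_3=0$ and $B_2=A^2-t^2I$ has norm $t^2$. The recursion (\ref{e_coef}) produces
$$\hat c_1^{(2)}=\fl[-t-1]=-(1+t_0),\qquad\hat c_2^{(2)}=t,$$
$$\hat c_2^{(3)}=\fl\big[\fl[-1+3u/4]+1\big]=u,\qquad\hat c_3^{(3)}=0,\qquad\hat c_3=tu .$$
The error exceeds the estimate $u\|B_2\|_2$ by the factor $1/t$, which is about $2^{18}$ in IEEE double precision. By (\ref{e_grad}), every $F$ with $c_3(A+F)=\hat c_3$ has a norm of at least a constant times $u^{2/3}$.

\end{document}
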